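# The optimal privacy–precision tradeoff for quantum sensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entangled sensors can estimate the average of $n$ local fields with mean-squared error $O(1/n^2)$. Spencer et al. made such a network differentially private by adding Laplace noise to its Hamiltonian. When a node trusts nobody, their protocol needs privacy budget $\varepsilon=\Theta(n^{(\alpha-1)/2})$ to reach error $O(n^{-\alpha})$, for $1\le\alpha\le2$. We reduce the budget to $(\alpha-1)\ln n+O(1)$ and prove that this is optimal. More generally, we determine the minimax error under pure differential privacy, up to universal constants, for every network size $n$, number of honest nodes $h$, sensing time $T$, parameter range $\Delta$ and budget $\varepsilon$. In a broad regime we also find the exact asymptotics,
$$\frac{\pi^2}{n^2T^2}+\frac{\Delta^2}{4nh\sinh^2(\varepsilon/2)}.$$
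The optimal protocol needs no state verification and no common source of randomness. Its noise is usually zero, so it would give no pure privacy if added to a classical number. It is private because a sensor exposed for finite time supports only band-limited tests.

## I. Introduction

A network of $n$ entangled sensors, with sensor $i$ coupled to an unknown parameter $\theta_i$, can estimate $q(\boldsymbol\theta)=\frac1n\sum_i\theta_i$ with the Heisenberg-limited mean-squared error $O(1/n^2)$. Without entanglement the error is of order $1/n$ [2]. When the parameters are sensitive, one would like to keep this advantage while protecting each node.

Spencer, Shi, Khabiboulline, Alagic and Gorshkov [1] studied this problem using differential privacy. In their *noisy Hamiltonian protocol*, each node shifts its field by one Laplace random variable. Their main theorem [1, Sec. IV B] gives error $O(n^{-\alpha})$ with $\varepsilon=\Theta(n^{(\alpha-1)/2})$ against $n-1$ adversarial nodes. A variant [1, Sec. IV C] reaches Heisenberg scaling with $(O(1),\delta)$-privacy. It assumes a constant fraction of honest nodes, a common source of randomness (CSR) and black-box GHZ verification. They also obtain a logarithmic budget for a single shot on a verified GHZ state [1, App. B 1], and they expect that $O(\ln n)$ suffices in general given a CSR [1, Sec. V].

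Classical results give a partial improvement. The staircase noise of Geng and Viswanath [3] has variance $\Theta(\Delta^2e^{-2\varepsilon/3})$ for large $\varepsilon$, and noise of this quality can be split among several parties [4]. Substituting it into [1] gives $\varepsilon=\frac32(\alpha-1)\ln n+O(1)$. The staircase is the optimal additive noise, so this cannot be improved by any argument in which the noisy parameter is itself private.

In this work we pass that barrier and find the optimal tradeoff (Table I). We use the fact that nobody, including node $i$, can read the noisy parameter exactly. After sensing time $T$, every probability is a band-limited function of it. Against such tests, rare heavy-tailed noise gives pure privacy with asymptotically the variance of binary randomized response.

| Protocol | Assumptions | Error | $\varepsilon$ | $\delta$ |
|---|---|---|---|---|
| Noisy Hamiltonian [1] | one honest node | $O(n^{-\alpha})$ | $\Theta(n^{(\alpha-1)/2})$ | 0 |
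| The same, with the noise of [3] | one honest node | $O(n^{-\alpha})$ | $\frac32(\alpha-1)\ln n+O(1)$ | 0 |
| **This work** | one honest node | $O(n^{-\alpha})$ | $(\alpha-1)\ln n+O(1)$, optimal | 0 |
| Honest fraction [1] | honest fraction, CSR, GHZ verification | $O(n^{-2}\ln\frac1\delta)$ | $\Theta(1)$ | $>0$ |
| **This work** | honest fraction (shown necessary), private classical channels | $O(n^{-2})$ | $\Theta(1)$ | 0 |

*Table I. Decentralized protocols at fixed sensing time and parameter range.*

Several ingredients come from earlier work.

- The sine state and the constant $\pi^2$ are known from non-private phase estimation [5, 6], and Ref. [6] proves its lower bound by band limitation. Under Gaussian collective dephasing, the noise variance is known to add to this term [7].
- Pairwise masking goes back to Chaum [8]. Shi et al. [9] let each party add noise only with small probability, and obtain approximate privacy.
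- The reduction of a private binary mechanism to randomized response is standard [10, 11], and it resembles the classical simulation method of quantum metrology [12]. Classical lower bounds for distributed private summation appear in [13].

Our setting differs from private sensing based on state verification [14], which hides everything except the output but does not make the output differentially private. It also differs from recent quantum advantages in differential privacy [15, 16], where the parties know their inputs and sensing time plays no role.

After stating the result, we give the model in Sec. II, the protocol in Sec. III and the lower bounds in Sec. IV. Section V lists what remains open.

### A. Main result

Let $\mathcal E^*$ be the infimum of the worst-case mean-squared error on $[0,\Delta]^n$. The infimum is over protocols that use sensing time at most $T$ per node and are $\varepsilon$-private with $h$ honest nodes (Definition 1). Put
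$$v=\frac{n/h}{4\sinh^2(\varepsilon/2)}.$$
The symbols $\asymp$ and $\gtrsim$ hide universal constants.

**Theorem 1 (Optimal tradeoff).**

*(a) For all $1\le h\le n$ and $T,\Delta,\varepsilon>0$,*
$$\mathcal E^*\asymp\min\Big\{\Delta^2,\ \frac1{n^2T^2}+\frac{\Delta^2(v+v^{2/3})}{n^2}\Big\}.$$

*(b) Let $n\to\infty$, with the other parameters depending on $n$ in such a way that $nT\Delta\to\infty$ and $v=o(n^2)$. Suppose that either (i) $(n/h)e^{-\varepsilon}\to\infty$, or (ii) $T^2\Delta^2(v+v^{2/3})\to0$. Then*
$$\mathcal E^*=(1+o(1))\Big(\frac{\pi^2}{n^2T^2}+\frac{\Delta^2}{4nh\sinh^2(\varepsilon/2)}\Big).$$

*The upper bounds use no trusted setup. The lower bounds hold even if the network is given a CSR and a trusted pure entangled state.*

By (a), the conditions $nT\Delta\to\infty$ and $v=o(n^2)$ say only that $\mathcal E^*=o(\Delta^2)$.

**Corollary 1 (Optimal budget).** *Fix $T,\Delta,A>0$ and let $n\to\infty$.*

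1. *For $h=1$ and $1\le\alpha<2$, the infimum of the budgets for which $\mathcal E^*\le An^{-\alpha}$ is*
$$2\operatorname{arcsinh}\frac{\Delta n^{(\alpha-1)/2}}{2\sqrt A}+o(1).$$
*For $\alpha>1$ this equals $(\alpha-1)\ln n+\ln(\Delta^2/A)+o(1)$.*
2. *Heisenberg scaling $\mathcal E^*=O(n^{-2})$ holds if and only if $v=O(1)$. For $h=1$ this means $\varepsilon\ge\ln n-O(1)$. For constant $\varepsilon$ it means $h=\Omega(n)$.*

*Proof.* For item 1, fix $c>0$ and choose $\varepsilon$ so that $\Delta^2v=cAn^{2-\alpha}$. Theorem 1(b)(i) gives $\mathcal E^*\sim cAn^{-\alpha}$. Since $\mathcal E^*$ is monotone in $\varepsilon$, letting $c\to1$ from both sides proves the claim. Item 2 follows from Theorem 1(a). ∎

## II. Preliminaries

### A. Sensor network and privacy

There are $n$ nodes and a client. A protocol has finitely many synchronous rounds. The parties have finite-dimensional quantum registers, arbitrary private randomness, private classical and quantum channels, and classical broadcast. Messages are finite-dimensional.

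Node $i$ has one sensor qubit. During prescribed intervals of total length at most $T$, it evolves under $\frac12\theta_i\sigma_i^z+H_c(t)$, where the control $H_c$ may also act on local ancillas. All other operations are independent of $\boldsymbol\theta$. A known offset can be cancelled by the control, so we take $\theta_i\in[0,\Delta]$.

The client outputs an estimate $Q$. As in [1], the error $\sup_{\boldsymbol\theta}\mathbb E(Q-q(\boldsymbol\theta))^2$ is measured when everyone is honest. We write $S=\sum_i\theta_i$ and $\hat S=nQ$.

**Definition 1 (Privacy).** An adversary controls the client and all nodes outside a set $H$, and may behave arbitrarily. Let $\rho_{\boldsymbol\theta}$ be its final state. A protocol is *$\varepsilon$-private with $h$ honest nodes* if
$$\rho_{\boldsymbol\theta'}\le e^\varepsilon\rho_{\boldsymbol\theta}$$
for every $H$ with $|H|\ge h$, every adversary, and all $\boldsymbol\theta,\boldsymbol\theta'\in[0,\Delta]^n$ that differ in one coordinate of $H$.

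Equivalently, the probability of every event observed by the adversary changes by a factor of at most $e^\varepsilon$. The case $h=1$ is the worst-case model of [1].

### B. Band limitation

Let $\mathcal B_t$ be the space of entire functions $g$ with $|g(z)|\le Ce^{t|\operatorname{Im}z|/2}$ for some $C$. It is invariant under real translations. We use two classical facts about an entire function $f$ of exponential type at most $\sigma$ [17].

- If $f\in L^2(\mathbb R)$, its Fourier transform is supported in $[-\sigma,\sigma]$ (Paley–Wiener).
- If $f$ is bounded on $\mathbb R$, then $\sup_{\mathbb R}|f'|\le\sigma\sup_{\mathbb R}|f|$ (Bernstein).

A protocol can be run on any real parameters, including those outside $[0,\Delta]$.

**Lemma 1.** *Consider an experiment with sensing time at most $t$ per node.*

*(a) Fix all private coins and all parameters but one, called $x$. Then the probability of any event has the form $\sum_j|g_j(x)|^2$ with $g_j\in\mathcal B_t$.*

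*(b) Let $F(\boldsymbol\theta)=\mathbb E\,\varphi(Q)$ with $|\varphi|\le1$. For $d>0$ let $\nabla_BF(\boldsymbol\theta)=F(\boldsymbol\theta+d\mathbf 1_B)-F(\boldsymbol\theta)$. If $B_1,\dots,B_r$ are sets of $k$ nodes each, then*
$$|\nabla_{B_1}\cdots\nabla_{B_r}F|\le(kdt)^r.$$

*Proof.* Fix the coins and purify the experiment. The Dyson series extends the final vector to an entire function $\psi(\mathbf z)$ of complex parameters. During the evolution, $\|\psi\|^2$ changes at rate $\sum_i\operatorname{Im}z_i\,\langle\psi|\sigma_i^z|\psi\rangle$, where the sum is over the sensors currently exposed. Hence
$$\|\psi(\mathbf z)\|\le\exp\Big(\frac t2\sum_i|\operatorname{Im}z_i|\Big).$$

For (a), let the $g_j$ be the coordinates of $\Pi\psi$, where $\Pi$ is the projector of the event.

For (b), $F$ extends to $\langle\psi(\bar{\mathbf z})|O|\psi(\mathbf z)\rangle$ for a contraction $O$. This function is entire and bounded by $\exp(t\sum_i|\operatorname{Im}z_i|)$, and both properties survive averaging over the coins. It therefore has type at most $kt$ in each direction $\mathbf 1_{B_j}$, as do its finite differences. Apply Bernstein's inequality $r$ times. ∎

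## III. Sparse-noise Hamiltonian protocol

### A. Failure of Laplace noise

We first show that a sharper analysis of Laplace noise cannot give the improvement. The bit-by-bit protocol [1, Sec. II A] has $K$ stages. Stage $j$ exposes GHZ states for time $2^{j-1}\delta t$, where $\delta t<2\pi/(n\Delta)$. The total time is $\Theta(2^K\delta t)$.

**Proposition 1.** *Let $n\ge4$. Suppose that this protocol, with Laplace noise of scale $b\le\Delta$ sampled once, is $\varepsilon$-private with one honest node. Then $e^\varepsilon\ge0.3\cdot4^r$ for every integer $1\le r\le\min\{2^K-1,\Delta/(2\pi b)\}$. This holds even if the GHZ states are trusted.*

*Proof.* Let $x=\theta_1+\eta$ be the honest node's noisy parameter. In each stage, the adversary keeps its qubits from one shot that the honest node measures in the $X$ basis. After correcting for the announced outcomes, it holds $2^{-K/2}\sum_{k<2^K}e^{ikx\delta t}|k\rangle$. It projects onto the vector with coefficients proportional to $(-1)^k\binom rk$. The success probability is proportional to $\sin^{2r}(x\delta t/2)$.

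For $\theta_1=0$, the mean of this function is at most $(\delta t/2)^{2r}(2r)!\,b^{2r}\le(rb\,\delta t)^{2r}$. For $\theta_1=\Delta$, the event $0\le\eta\le b$ has probability above $0.3$, and on it the function is at least $(\Delta\,\delta t/\pi)^{2r}$. The ratio is at least $0.3\,(\Delta/(\pi rb))^{2r}\ge0.3\cdot4^r$. ∎

At fixed total time we have $2^K=\Omega(n)$. For $1<\alpha\le2$, the scale $b=\Theta(n^{-(\alpha-1)/2})$ used in [1] therefore forces $\varepsilon=\Omega(n^{(\alpha-1)/2})$.

### B. Sparse heavy-tailed noise

For $w>0$ define
$$p_w(x)=\frac{2w^3}{\pi(w^2+x^2)^2},\qquad\|g\|_w^2=\int|g(x)|^2p_w(x)\,dx.$$
The density $p_w$ has mean zero and variance $w^2$. Since $|(\ln p_w)'|\le2/w$,
$$p_w(x-d)\le e^{2|d|/w}p_w(x).\tag{1}$$

**Lemma 2.** *Let $\kappa^2=(1+wt/2)^2+(wt)^3/48$. Every $g\in\mathcal B_t$ satisfies*
$$|g(0)|^2\le(1+wt/4)\|g\|_w^2,\qquad|g'(0)|\le\frac\kappa w\|g\|_w.$$

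*Proof.* Multiplying $g$ by $\sin(\delta z)/(\delta z)$ preserves $g(0)$ and $g'(0)$, does not increase $\|g\|_w$, and replaces $t$ by $t+2\delta$. The claimed constants are continuous in $t$, so we may assume $g\in L^2(\mathbb R)$. Then $g(x)=\int_{-t/2}^{t/2}G(s)e^{isx}ds$ with $G\in L^2$.

Let $\mu$ be a $C^1$, piecewise smooth function that decays exponentially together with its derivatives. Put $\check\mu(x)=\frac1{2\pi}\int\mu(s)e^{-isx}ds$. By Plancherel and Cauchy–Schwarz,
$$\Big|\int G\mu\Big|^2=\Big|\int g\check\mu\Big|^2\le\|g\|_w^2\int\frac{|\check\mu|^2}{p_w}=\frac{\|g\|_w^2}{4w^3}\int|w^2\mu-\mu''|^2.\tag{2}$$

On $[-t/2,t/2]$ take $\mu(s)=1$ or $\mu(s)=s$. The left side of (2) is then $|g(0)|^2$ or $|g'(0)|^2$, respectively. Extend $\mu$ to an even or odd function by
$$\mu(t/2+y)=(\mu(t/2)+By)e^{-wy}\quad(y\ge0),\qquad B=\mu'(t/2)+w\mu(t/2).$$
On this tail $w^2\mu-\mu''=2wBe^{-wy}$, so the two tails together contribute $4wB^2$ to the last integral in (2).

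In the even case, $B=w$ and the central interval contributes $w^4t$. In the odd case, $B=1+wt/2$ and the central interval contributes $w^4t^3/12$. Substituting into (2) gives the two bounds. ∎

**Theorem 2 (Privacy against band-limited tests).** *Let $\lambda=e^{\Delta/w}$, assume $\lambda^2<e^\varepsilon$, and set*
$$\gamma=\frac1{e^\varepsilon-\lambda^2}\min\Big\{\frac{\kappa^2(\lambda-1)^2}{1-e^{-\varepsilon}},\ \lambda^2\Big(1+\frac{wt}4\Big)\Big\}.\tag{3}$$
*Let $\xi$ be a sum of $L$ independent samples from $p_w$, where $L\ge0$ is an independent random integer with $\Pr[L=1]\ge\gamma\Pr[L=0]$. Then for all $g\in\mathcal B_t$ and $|d|\le\Delta$,*
$$\mathbb E|g(\xi+d)|^2\le e^\varepsilon\,\mathbb E|g(\xi)|^2.$$

*Proof.* We first show that
$$|g(d)|^2-e^\varepsilon|g(0)|^2\le\gamma(e^\varepsilon-\lambda^2)\|g\|_w^2.\tag{4}$$
By (1), $\|g(\cdot+x)\|_w\le e^{|x|/w}\|g\|_w$. The first bound of Lemma 2, applied to $g(\cdot+d)$, gives $|g(d)|^2\le\lambda^2(1+wt/4)\|g\|_w^2$. This proves (4) for the second entry of the minimum.

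The second bound gives $|g'(x)|\le(\kappa/w)e^{|x|/w}\|g\|_w$. Integrating,
$$|g(d)|\le|g(0)|+\kappa(\lambda-1)\|g\|_w.$$
The inequality $(a+b)^2\le e^\varepsilon a^2+b^2/(1-e^{-\varepsilon})$ now proves (4) for the first entry.

Split $\mathbb E|g(\xi+d)|^2-e^\varepsilon\mathbb E|g(\xi)|^2$ according to the value of $L$. Inequality (1) is preserved by convolution, so the terms with $L\ge2$ are nonpositive. The term $L=1$ is at most $-\Pr[L=1](e^\varepsilon-\lambda^2)\|g\|_w^2$. By (4), the term $L=0$ is at most $\gamma\Pr[L=0](e^\varepsilon-\lambda^2)\|g\|_w^2$. The total is nonpositive. ∎

### C. The protocol

Choose $t\le T$, a width $w$ with $\lambda^2<e^\varepsilon$, and an integer $D\ge n\Delta t$. Let $\gamma$ be given by (3), and put $\tau=t/D$ and $N=2D+1$.

> **Algorithm 1 (Sparse-noise Hamiltonian protocol).**
>
> 1. The client distributes $\sum_{k=0}^Da_k|k\rangle^{\otimes n}$, where $a_k=\sqrt{\frac2{D+2}}\sin\frac{\pi(k+1)}{D+2}$.
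> 2. With probability $\gamma/(h+\gamma)$, node $i$ draws $\eta_i$ from $p_w$. Otherwise it sets $\eta_i=0$. Write $x_i=\theta_i+\eta_i$.
> 3. Using the Hamiltonian $\frac12x_i\sigma_i^z$, node $i$ applies $|k\rangle\mapsto e^{-ik\tau x_i}|k\rangle$.
> 4. Node $i$ measures the POVM $\{|f_y\rangle\langle f_y|\}_{y\in\mathbb Z_N}$, where $|f_y\rangle=N^{-1/2}\sum_{k=0}^De^{-2\pi iky/N}|k\rangle$. Call the outcome $y_i$.
> 5. For each $i<j$, node $i$ privately sends a uniform $r_{ij}\in\mathbb Z_N$ to node $j$. Node $i$ then announces $y_i+\sum_{j>i}r_{ij}-\sum_{j<i}r_{ji}\bmod N$.
> 6. The client adds the announcements to get $Y=\sum_iy_i\bmod N$. It clips $\sin(2\pi Y/N)$ to $[0,\sin(n\Delta\tau)]$, calls the result $u$, and outputs $Q=\arcsin(u)/(n\tau)$.

Step 3 consists of $D$ exposures of length $\tau$. Before exposure $l\in\{1,\dots,D\}$, the node coherently sets its sensor to $|0\rangle$ if $k\ge l$ and to $|1\rangle$ otherwise. It undoes this after the exposure. The result is the stated unitary up to a global phase, in sensing time $t$.

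**Theorem 3 (Performance of the protocol).** *Algorithm 1 is $\varepsilon$-private with $h$ honest nodes. When everyone is honest,*
$$\mathbb E(\hat S-S)^2\le\frac1{\cos^2(n\Delta t/D)}\Big(\frac{\pi^2}{t^2}+\frac nh\gamma w^2\Big).\tag{5}$$

*Proof.* We begin with correctness. Put $\phi=2\pi Y/N$, $\xi=\sum_i\eta_i$ and $X=S+\xi$. Given the noise,
$$\Pr[Y]=\frac1N\Big|\sum_ka_ke^{ik(\phi-\tau X)}\Big|^2.$$
Since $N>D+1$, it follows that
$$\mathbb E[e^{i(\phi-\tau X)}\mid X]=\sum_{k<D}a_ka_{k+1}=\cos\frac\pi{D+2}.$$
Using $1-ab\le(1-a)+(1-b)$ for $a,b\le1$, we get
$$\mathbb E|e^{i\phi}-e^{i\tau S}|^2=2-2\cos\Big(\frac\pi{D+2}\Big)\mathbb E\cos(\tau\xi)\le\frac{\pi^2}{D^2}+\tau^2\mathbb E\xi^2.$$
Here $\mathbb E\xi^2\le(n/h)\gamma w^2$. Clipping does not increase the distance to $\sin(\tau S)$, and $\arcsin$ has Lipschitz constant $1/\cos(n\Delta\tau)$ on the clipping interval. This proves (5).

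We turn to privacy. Let $H$ be the honest set. The registers it receives may be in any joint state with the adversary's memory.

The masks exchanged within $H$ add a uniformly random zero-sum vector to the honest announcements, and the adversary does not see these masks. Its view can therefore be simulated from its memory, the remaining masks, and $Y_H=\sum_{i\in H}y_i\bmod N$.

On the honest registers, the POVM element for the value $Y_H$ has entries
$$\langle\mathbf k|M_{Y_H}|\mathbf k'\rangle=N^{-|H|}\sum_{\mathbf y:\ \sum_iy_i\equiv Y_H}\ \prod_{i\in H}e^{i(k_i-k_i')(\tau x_i-2\pi y_i/N)}.$$
This character sum vanishes unless all differences $k_i-k_i'$ are congruent modulo $N$. They lie in $[-D,D]$ and $N=2D+1$, so they must then equal a single integer $l$. In that case the entry is
$$N^{-1}e^{il(\tau X_H-2\pi Y_H/N)},\qquad X_H=\sum_{i\in H}x_i.$$

Thus, whatever state was supplied, the probability of an adversarial event depends on the honest noisy parameters only through $X_H$. We may evaluate it at $(x_i)_{i\in H}=(X_H,0,\dots,0)$. By Lemma 1(a), it equals $\sum_j|g_j(X_H)|^2$ with $g_j\in\mathcal B_t$.

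The number $L$ of honest nodes that draw from $p_w$ satisfies
$$\frac{\Pr[L=1]}{\Pr[L=0]}=\frac{|H|\gamma}h\ge\gamma.$$
Changing one honest parameter shifts $X_H$ by at most $\Delta$. Apply Theorem 2 to each function $g_j(\cdot+\sum_{i\in H}\theta_i)$ and sum over $j$. ∎

For $h=1$ the masks can be omitted, since every other node may be counted as part of the adversary. The subset queries of [1] are handled by running the algorithm on the subset, with $h$ equal to the number of honest nodes it is guaranteed to contain.

### D. Upper bounds in Theorem 1

Put $\beta=1-e^{-\varepsilon}$ and $\ell=(n/h)e^{-\varepsilon}$, so that $v=\ell/\beta^2$. For $0<s\le1/4$ take $w=\Delta/(s\beta)$. Then $\lambda=e^{s\beta}\le e^s$ and $(\lambda-1)w\le\Delta e^s$. By $\beta\le\varepsilon$ and convexity,
$$e^\varepsilon-\lambda^2\ge e^\varepsilon-e^{2s\varepsilon}\ge(1-2s)e^\varepsilon\beta.$$
Substituting into (3),
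$$\frac nh\gamma w^2\le\frac{e^{2s}}{1-2s}\min\Big\{\kappa^2,\frac{1+wt/4}{s^2\beta}\Big\}\Delta^2v.\tag{6}$$
Note also that $w^2=\Delta^2v/(s^2\ell)$, and that $\kappa\le1+wt$ when $wt\le1$. There are two cases.

- If $\ell\ge1/2$, take $s=1/4$ and $t=\min\{T,1/w\}$. Then (6) is $O(\Delta^2v)$, and $t^{-2}\le T^{-2}+32\Delta^2v$.
- If $\ell<1/2$, then $\beta>1/2$. Take $s=1/4$ and $t=\min\{T,1/(\Delta v^{1/3})\}$. Then $w\le8\Delta$, so (6) is $O(\Delta^2(v+v^{2/3}))$. Also $t^{-2}\le T^{-2}+\Delta^2v^{2/3}$.

Letting $D\to\infty$ in (5), we obtain in both cases
$$n^2\mathcal E^*\le\frac{\pi^2}{T^2}+O\big(\Delta^2(v+v^{2/3})\big).$$
This proves the upper bound in (b)(ii). Together with the constant estimate $Q=\Delta/2$, it proves the upper bound in (a).

For (b)(i), suppose $\ell\ge4^5$. Take $s=\ell^{-1/5}$ and $t=\min\{T,s/w\}$. Then $\kappa\le1+s$ and $t^{-2}\le T^{-2}+s\Delta^2v$, so
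$$n^2\mathcal E^*\le\frac{\pi^2}{T^2}+\big(1+O(\ell^{-1/5})\big)\Delta^2v.\qquad∎$$

For fixed $T$ and $\Delta$, the choice $D=n^2$ already makes the prefactor in (5) equal to $1+o(1)$. Each node then needs $O(\log n)$ qubits.

## IV. Lower bounds for arbitrary protocols

Fix a protocol that is $\varepsilon$-private with $h$ honest nodes, and let $R^2=\sup_{\boldsymbol\theta}\mathbb E(\hat S-S)^2$. We may assume $R<\infty$. We allow a trusted pure state to be distributed among the parties at the start. We also allow finitely many public coins to be revealed during the protocol.

### A. Reduction to randomized response

Partition the nodes into $m=\lfloor n/h\rfloor$ groups, each of size at least $h$. When group $a$ follows the protocol, its interaction with the outside is a quantum strategy, also called a comb. Its Choi operator $C_a(\boldsymbol\theta)$ depends only on the parameters in that group. We model classical inputs and outputs by dephasing.

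We use two facts from [18, 19].

- For fixed input and output spaces, the Choi operators of strategies are exactly the positive semidefinite operators in a certain affine subspace.
- When strategies are connected, the outcome distribution is linear in each Choi operator.

**Lemma 3.** *If $\boldsymbol\theta,\boldsymbol\theta'\in[0,\Delta]^n$ differ in at most $k$ coordinates of group $a$, then*
$$\frac{C_a(\boldsymbol\theta)-e^{-k\varepsilon}C_a(\boldsymbol\theta')}{1-e^{-k\varepsilon}}$$
*is the Choi operator of a strategy. With public coins, this holds for each value of the coins.*

*Proof.* Let group $a$ be the honest set. The adversary feeds half of a maximally entangled state into every input of the group. It stores the other halves, all outputs and the public coins. For each value of the coins, its final state is a fixed multiple of $C_a$. Applying privacy $k$ times gives $C_a(\boldsymbol\theta')\le e^{k\varepsilon}C_a(\boldsymbol\theta)$.

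If there is a trusted pure state, regard the group's share as its first input, restricted to the support of its marginal. The adversary holds the purification. Its final state is then $AC_aA^\dagger$ for a fixed injective $A$, and the same inequality follows.

The displayed operator is therefore positive semidefinite. It is also an affine combination of strategies, so it is a strategy. ∎

The mixing weights below do not depend on the public coins, so we suppress the coins from now on.

Fix $k\le h$ and a block of $k$ nodes in each group. For $b\in\{0,1\}^m$, give every node in block $a$ the parameter $b_a\Delta$, and give all other nodes the parameter $0$. Write $C_a^0,C_a^1$ for the two strategies of group $a$. By Lemma 3,
$$A_a^j=\frac{C_a^j-e^{-k\varepsilon}C_a^{1-j}}{1-e^{-k\varepsilon}}\qquad(j=0,1)$$
are strategies. Direct substitution gives
$$C_a^j=(1-p)A_a^j+pA_a^{1-j},\qquad p=\frac1{1+e^{k\varepsilon}}.$$

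By linearity, the output can be generated as follows. Flip each bit of $b$ independently with probability $p$ to get $c$, and then run the strategies $A_a^{c_a}$. In particular, $b\to c\to\hat S$ is a Markov chain.

Choose $J$ uniformly from $\{0,\dots,m\}$, and choose $b$ uniformly among strings of weight $J$. Then $S=k\Delta J$. Define
$$W=\sum_a\frac{c_a-p}{1-2p},\qquad v_k=\frac{mp(1-p)}{(1-2p)^2}=\frac m{4\sinh^2(k\varepsilon/2)},\qquad U=\frac{W-J}{\sqrt{v_k}}.$$
Given $b$, the variable $U$ has mean $0$ and variance $1$.

**Lemma 4.** *(a) We have $R\ge k\Delta/(v_k^{-1/2}+2/m)$.*

*(b) Suppose $v_k\to\infty$ and $v_k=o(m^2)$. Then for each real $s$, uniformly over functions $\chi$ with $|\chi|\le1$,*
$$\mathbb E[\chi(c)e^{isU}]-e^{-s^2/2}\,\mathbb E\chi(c)\to0.$$

*Proof.* We derive a Stein-type identity. Checking the four cases shows that
$$\Big(\frac{c_a-p}{1-2p}-b_a\Big)\Pr[c_a|b_a]=\frac{v_k}m\big(\Pr[c_a|1]-\Pr[c_a|0]\big).$$
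Let $P_j(c)=\Pr[c\mid J=j]$. Multiply by the probabilities of the other bits, sum over $a$, and average over $b$ of weight $j$. This gives
$$(W-j)P_j=\frac{v_k}m\big[(m-j)(P_{j+1}-P_j)+j(P_j-P_{j-1})\big].$$
For any function $\Gamma(j,c)$, summation by parts in $j$ now gives
$$\mathbb E[(W-J)\Gamma(J,c)]=\frac{v_k}m\Big(\mathbb E\,\mathcal L\Gamma(J,c)+\mathbb E_m\Gamma(m+1,c)-\mathbb E_0\Gamma(-1,c)\Big).\tag{7}$$
Here $\mathbb E_j$ denotes expectation given $J=j$, and
$$\mathcal L\Gamma(j)=(m-j+1)\big(\Gamma(j-1)-\Gamma(j)\big)+(j+1)\big(\Gamma(j)-\Gamma(j+1)\big).$$

For (a), take $\Gamma=\mathbb E[\hat S\mid c]$, so that $\mathcal L\Gamma=0$. The left side of (7) equals $\mathbb E[(W-J)(\hat S-S)]$, which is at most $\sqrt{v_k}\,R$. The right side is at least $(v_k/m)(mk\Delta-2R)$. Rearranging proves (a).

For (b), take $\Gamma(j,c)=\chi(c)e^{is(W-j)/\sqrt{v_k}}$ and put $\Phi(s)=\mathbb E[\chi(c)e^{isU}]$. Both differences in $\mathcal L\Gamma$ equal $\Gamma(j)\big(is/\sqrt{v_k}+O(s^2/v_k)\big)$, and their coefficients sum to $m+2$. The left side of (7) is $-i\sqrt{v_k}\,\Phi'(s)$. Therefore
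$$\Phi'(s)=-s\Phi(s)+O\Big(\frac{|s|}m+\frac{s^2}{\sqrt{v_k}}+\frac{\sqrt{v_k}}m\Big).$$
The error tends to zero uniformly on bounded intervals. Multiply by $e^{s^2/2}$ and integrate from $0$. ∎

### B. Lower bound in Theorem 1(a)

Since $v^{2/3}\le v$ for $v\ge1$, it suffices to prove the following three bounds.

**First, $R\gtrsim\min\{n\Delta,1/T\}$.** Let $d=\min\{\Delta,1/(2nT)\}$. By Lemma 1(b), the probabilities of the event $\hat S\ge nd/2$ at the inputs $\mathbf 0$ and $d\mathbf 1$ differ by at most $1/2$. At one of these inputs, the error is therefore at least $nd/2$ with probability at least $1/4$. Hence $R\ge nd/4$.

**Second, $R\gtrsim\Delta\min\{n,\sqrt v\}$.** Take $k=\min\{h,\lceil1/\varepsilon\rceil\}$. Either $k=1$ or $k\varepsilon\le2$, so $k^2v_k\asymp v$. Lemma 4(a) gives
$$R\ge\tfrac13\Delta\min\{k\sqrt{v_k},km\}.$$
If $k=h$, then $km\ge n/2$. Otherwise $k\varepsilon\ge1$, so $v_k\le m$ and the minimum is $k\sqrt{v_k}$.

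**Third, $R\gtrsim\Delta v^{1/3}$ when $v\le1$.** In this case $\varepsilon\ge2\operatorname{arcsinh}(1/2)$. Hence $\nu=me^{-\varepsilon}$ satisfies $\nu\le1$ and $\nu\asymp v$.

Fix $d\in[0,\Delta]$. Let $C_a^{(d)}$ be the strategy of group $a$ when one of its nodes has parameter $d$ and the others have $0$. By Lemma 3, $C_a(\mathbf 0)$ is a mixture that selects $C_a^{(d)}$ with probability $e^{-\varepsilon}$. Call this selection event $F_a$. These events are independent across groups.

Conditioned on $F_a$ alone, the output is distributed as it is for an input of sum $d$. By Chebyshev's inequality, $E_d=\{|\hat S-d|<2R\}$ then has probability at least $3/4$. Bonferroni's inequality gives, at the input $\mathbf 0$,
$$\Pr[E_d]\ge\sum_a\Pr[E_d\cap F_a]-\sum_{a<a'}\Pr[F_a\cap F_{a'}]\ge\frac34\nu-\frac12\nu^2\ge\frac\nu4.$$
If $R\le\Delta/8$, integrating over $d\in[\Delta/2,\Delta]$ yields
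$$\frac{\nu\Delta}8\le4R\,\Pr[\hat S>\Delta/4]\le\frac{64R^3}{\Delta^2}.$$
Thus $R\ge\Delta\nu^{1/3}/8$. This also holds when $R>\Delta/8$. ∎

### C. Lower bound in Theorem 1(b)

Separate lower bounds would give only the larger of the two terms. To show that the terms add, we prove that the error is asymptotically band-limited under the same prior as in Lemma 4.

**Lemma 5.** *Take $M$ disjoint blocks of $k$ nodes each, and let $0<d\le\Delta$. Choose $J$ uniformly from $\{0,\dots,M\}$. Give the parameter $d$ to the nodes of $J$ uniformly random blocks, and $0$ to all other nodes. Put $\omega=kdT$. If $\omega\to0$ and $M\omega\to\infty$, then*
$$\mathbb E\,e^{iuT(\hat S-S)}\to0\qquad\text{for every fixed }|u|>1.$$

*Proof.* Let $f(j)=\mathbb E[e^{iuT\hat S}\mid J=j]$, and let $\nabla$ be the forward difference. Order the blocks at random and set the first $j$ of them to $d$. The mixed difference of $\mathbb Ee^{iuT\hat S}$ in the next $r$ blocks averages to $\nabla^rf(j)$. By Lemma 1(b), $|\nabla^rf(j)|\le\omega^r$.

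Put $\zeta=e^{iu\omega}$ and
$$I_r=\frac1{M+1}\sum_{j=0}^{M-r}\zeta^{-j}\nabla^rf(j),\qquad I_{M+1}=0.$$
The quantity to be bounded is $I_0$. Summation by parts leaves two boundary terms, so
$$|I_{r+1}-(\zeta-1)I_r|\le\frac{2\omega^r}{M+1}\qquad(0\le r\le M).$$
Since $|\zeta-1|/\omega\to|u|>1$, eventually $|\zeta-1|>\omega$. Iterating then gives
$$|I_0|\le\frac2{M+1}\sum_{r\ge0}\frac{\omega^r}{|\zeta-1|^{r+1}}=\frac2{(M+1)(|\zeta-1|-\omega)}\to0.\qquad∎$$

The next inequality is classical [20]. A proof is included in Appendix A.

**Lemma 6.** *If the characteristic function of a real random variable $Z$ vanishes for $|u|>1$, then $\mathbb EZ^2\ge\pi^2$.*

*Proof of the lower bound in Theorem 1(b).* Suppose that the bound fails. Then along a subsequence there are protocols with
$$R^2\le(1-\eta)\Big(\frac{\pi^2}{T^2}+\Delta^2v\Big)\tag{8}$$
for a fixed $\eta>0$. Pass to a further subsequence on which $T^2\Delta^2v\to\Lambda\in[0,\infty]$.

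Put $Z=T(\hat S-S)$. If $\Lambda<\infty$, then (8) shows that $Z$ is tight under any priors, and that every weak limit satisfies
$$\mathbb EZ_\infty^2\le(1-\eta)(\pi^2+\Lambda).\tag{9}$$

**Case $\Lambda=0$.** This case includes alternative (ii). Apply Lemma 5 with $M=n$, $k=1$ and $d=\min\{\Delta,1/(T\sqrt n)\}$. Its hypotheses hold because $nT\Delta\to\infty$. Lemma 6 gives $\mathbb EZ_\infty^2\ge\pi^2$, contradicting (9).

In the remaining cases alternative (i) holds, so $m\sim n/h\to\infty$. Use the prior of Sec. IV A with $k=\min\{h,\lceil m^{-1/4}/\varepsilon\rceil\}$. We claim that
$$k^2v_k\sim v,\qquad v_k\to\infty,\qquad v_k=o(m^2).\tag{10}$$
Either $k=1$ or $k\varepsilon\le2m^{-1/4}$. This gives the first relation, and it gives the second because $v_k\ge me^{-k\varepsilon}$. If $k=h$, then $v_k/m^2\sim v/n^2\to0$. Otherwise $k\varepsilon\ge m^{-1/4}$, so $v_k\le m^{3/2}$. This proves (10).

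**Case $\Lambda=\infty$.** Lemma 4(a) and (10) give $R^2\ge(1-o(1))\Delta^2v$, contradicting (8).

**Case $0<\Lambda<\infty$.** Let $\omega=k\Delta T$. By (10), $\omega^2v_k\to\Lambda$, and hence $\omega\to0$ and $m\omega\to\infty$. Decompose
$$Z=Z'+\omega\sqrt{v_k}\,U,\qquad Z'=T(\hat S-k\Delta W).$$
The pair $(Z',U)$ has bounded second moments. Pass to a weak limit $(Z'_\infty,U_\infty)$, so that $Z_\infty=Z'_\infty+\sqrt\Lambda\,U_\infty$.

Since $b\to c\to\hat S$ is a Markov chain,
$$\mathbb Ee^{iuZ'+isU}=\mathbb E[\chi(c)e^{isU}],\qquad\chi(c)=\mathbb E[e^{iuZ'}\mid c].$$
Lemma 4(b) shows that $U_\infty$ is a standard Gaussian independent of $Z'_\infty$. Lemma 5, with $M=m$ and $d=\Delta$, then gives
$$0=\mathbb Ee^{iuZ_\infty}=e^{-\Lambda u^2/2}\,\mathbb Ee^{iuZ'_\infty}\qquad(|u|>1).$$
The Gaussian factor never vanishes, so Lemma 6 applies to $Z'_\infty$. Consequently
$$\mathbb EZ_\infty^2=\mathbb E(Z'_\infty)^2+\Lambda\ge\pi^2+\Lambda,$$
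contradicting (9). This completes the proof of Theorem 1. ∎

## V. Discussion

The cost of pure privacy in a sensor network is governed by one quantity, $v=(n/h)/(4\sinh^2(\varepsilon/2))$. A node that trusts nobody can take part in Heisenberg-limited sensing with budget $\ln n+O(1)$. This confirms the logarithmic budget expected in [1], removes the CSR, and identifies the optimal coefficient. At constant budget, the honest fraction assumed in [1] is necessary for Heisenberg scaling with pure privacy. Given private classical channels, it is also sufficient.

The protocol uses local ancillas and coherent control, whereas that of [1] uses only qubit GHZ states. The privacy mechanism does not depend on this choice. By Lemma 1(a) and Theorem 2, a node that adds our noise once, calibrated for $h=1$, is protected in any protocol of total sensing time $t$.

Several questions remain open. Outside the hypotheses of Theorem 1(b), we determine the error only up to a constant factor. At fixed $T$ and $\Delta$, this includes the window $\varepsilon=\ln(n/h)+O(1)$. Our lower bounds concern information-theoretic privacy with $\delta=0$. Finally, as in [1], accuracy is guaranteed only when all parties are honest and the hardware is noiseless.

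## Appendix A: The second moment of a band-limited distribution

*Proof of Lemma 6.* We may assume $\mathbb EZ^2<\infty$. The characteristic function $\varphi$ is then $C^2$, and both $\varphi$ and $\varphi''$ vanish for $|u|\ge1$. Since $\varphi$ is integrable, $Z$ has a continuous density $f$.

The function $F(x)=(x^2-\pi^2)f(x)$ is integrable. Its Fourier transform $-\varphi''-\pi^2\varphi$ vanishes at every nonzero integer. Its periodization therefore has only a constant Fourier coefficient:
$$\sum_{j\in\mathbb Z}F(x+2\pi j)=\frac{\mathbb EZ^2-\pi^2}{2\pi}\qquad\text{for almost every }x.$$
For $0<x<\pi$, every term with $j\ne0$ is nonnegative. Hence $\mathbb EZ^2-\pi^2\ge2\pi F(x)$ for almost every such $x$. Letting $x\uparrow\pi$ along these points gives $F(x)\to0$, and the lemma follows. ∎
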